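# The Value of Adaptive Sampling for the $\ell_{1,\infty}$ Group Lasso in a Sparse Additive Belief Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Powell (2015) build a knowledge gradient policy on the $\ell_{1,\infty}$ group Lasso with B-splines. For components of smoothness two they obtain squared error $n^{-2/3}\log p$, and regard the gap to the minimax rate as the price of the penalty. We determine how much of this gap the Lasso estimate can close through the choice of measurements. We assume Gaussian noise, boundedly many relevant features, an unpenalized intercept, and freedom to measure anywhere in $[0,1]^p$.

If the penalty exceeds the noise level by a constant factor, every non-adaptive design leaves a worst-case squared error of order at least $n^{-5/7}$. A multiscale design attains this rate when $\log p=O(n^{1/7})$.

One round of adaptivity closes the rest of the gap. We draw a second batch according to the Lasso's own subgradient and refit on that batch. When $\log p=o(n^{4/5}/\log^2 n)$, this gives the minimax rate $n^{-4/5}+(\log p)/n$. With slightly fewer knots it is also minimax in sup norm. If moreover $\log p$ grows like a power of $n$, its sup-norm rate is polynomially better than that of every estimator under every non-adaptive design.

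## 1 Introduction

In ranking and selection, an experimenter spends a budget of noisy measurements to learn the values of many alternatives. When each alternative has many features and few of them matter, a sparse additive belief is a natural model. Li, Liu and Powell (2015) fit this model by expanding each component in B-splines and penalizing its largest coefficient. They choose this $\ell_{1,\infty}$ penalty because the solution can be updated exactly after each measurement.

With $d$ basis functions per feature, their error bound grows like $d^2$, where the $\ell_{1,2}$ penalty gives $d$. The resulting rate is $n^{-2/3}\log p$ rather than $n^{-4/5}$. Their Remark 2 describes this as a tradeoff between computation and estimation.

We show that the loss depends on where one measures. The penalty clips the peaks and troughs of each component, and it limits only the *design-weighted average* of what is clipped. Under an even design, a narrow peak can therefore be cut deeply. An experimenter who measures often at that peak prevents this, and the subgradient of the penalty shows where the peak is.

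The table gives the rates for smoothness two, bounded sparsity and $\log p=O(n^{1/7})$.

| | Squared $L_2$ error | Squared sup-norm error |
|---|---|---|
| Bound of Li, Liu and Powell | $n^{-2/3}\log p$ | not treated |
| $\ell_{1,\infty}$ Lasso, best non-adaptive design | $n^{-5/7}$ | $n^{-4/7}$ |
| $\ell_{1,\infty}$ Lasso, two batches | $n^{-4/5}$ | $(\log n/n)^{4/5}$ |

The last two rows have matching lower bounds. The non-adaptive lower bound covers every design, every choice of knots, every fixed spline order, and every penalty that exceeds the noise level by a constant factor. An example shows that some such restriction on the penalty is necessary. The lower bound for the last row covers all policies and all estimators.

Our upper bounds concern the Lasso estimate under the sampling rules defined below. We do not analyze the knowledge gradient rule, or the posterior mean that Li, Liu and Powell form by averaging Lasso estimates.

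Section 2 reviews earlier work and Section 3 sets up the model. Section 4 defines the sampling rules, and Section 5 states the results. Proofs are in Appendix B.

## 2 Literature

The $\ell_{1,\infty}$ penalty goes back to Turlach, Venables and Wright (2005). Zhao, Rocha and Yu (2009) give a path algorithm, and Chen and Hero (2012) give the recursive homotopy. Negahban et al. (2012) prove the general upper bounds on which Li, Liu and Powell rely. Negahban and Wainwright (2011) show that the penalty can help or hurt support recovery, depending on how the coefficients within a group are arranged. Bellec (2018) derives lower bounds for convex estimators by comparing the penalty needed to suppress noise with the bias it causes. Our non-adaptive lower bound uses the same tension, with the design left free.

Under passive random designs, the minimax squared $L_2$ error for $s$ components of smoothness $q$ has order $sn^{-2q/(2q+1)}+s\log(p/s)/n$ (Raskutti, Wainwright and Yu, 2012; see Yang and Tokdar, 2015, for Hölder classes). Those papers use other estimators. The $L_2$ rate in our Theorem 1 is therefore familiar. What is new is that the $\ell_{1,\infty}$ Lasso attains it, and that it needs adaptivity to do so at the usual penalty levels.

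In fixed dimension, adaptivity does not improve the $L_2$ rate over Hölder classes (Castro, Willett and Nowak, 2005). It does help to locate sparse signals, as in distilled sensing (Haupt, Castro and Nowak, 2011), whose principle of remeasuring promising locations also underlies our sup-norm bound. Tyagi, Krause and Gärtner (2014) learn sparse additive functions from chosen queries when the relevant components are detectably large. Cai and Pu (2022) study cumulative regret in additive models. We know of no earlier determination of the adaptive minimax sup-norm rate for this model.

Weighting points by absolute residuals is the idea of Lawson's (1961) algorithm for Chebyshev approximation. Our policy resembles one step of it. We exclude irrelevant features by the primal–dual witness method (Wainwright, 2009).

## 3 Notation and Preliminaries

For $v\in\mathbb R^d$, write $\|v\|_1,\|v\|_2,\|v\|_\infty$ for the usual norms. We also use
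$$\langle u,v\rangle_d=\frac1d\sum_k u_kv_k,\qquad |v|_d=\langle v,v\rangle_d^{1/2}.$$
Norms of functions refer to Lebesgue measure on $[0,1]$. Unless stated otherwise, positive constants $c,C$ depend only on $q$ and $L$. The quantities $p,s,d$ may vary with $n$.

### 3.1 The Sparse Additive Model

Measuring $x_i\in[0,1]^p$ returns
$$y_i=\mu+\sum_{j=1}^p f_j(x_{ij})+\varepsilon_i,\qquad \varepsilon_i\ \text{independent } N(0,1). \tag{1}$$
Other known noise variances follow by rescaling.

Fix $0<q\le2$ and $L>0$. For $q\le1$, the class $\mathcal H(q,L)$ consists of the functions with $|g(x)-g(x')|\le L|x-x'|^q$. For $q>1$ the condition is $|g'(x)-g'(x')|\le L|x-x'|^{q-1}$.

For $s\ge1$, let $\mathcal F_s$ contain the models in which every $f_j\in\mathcal H(q,L)$ has integral zero and $S=\{j:f_j\ne0\}$ has at most $s$ elements. We measure error by
$$\mathcal E_2=\max_j\|\hat f_j-f_j\|_2^2,\qquad \mathcal E_\infty=\max_j\|\hat f_j-f_j\|_\infty^2 .$$

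A *policy* chooses each $x_i$ from earlier data and independent randomization. It is *non-adaptive* if it does not use the responses. "With probability tending to one" is always meant uniformly over $\mathcal F_s$.

### 3.2 The $\ell_{1,\infty}$ Group Lasso

Let $\phi_{jk}$ be the B-splines for feature $j$. They are nonnegative and sum to one. Put $X_j=[\phi_{jk}(x_{ij})]_{i,k}$, so that $\|X_j^Tv\|_1\le\|v\|_1$ for every $v$. For $\lambda>0$ the estimator is
$$(\hat a,\hat\theta)\in\arg\min_{a,\theta}\ \frac1{2n}\Big\|y-a\mathbf 1-\sum_jX_j\theta_j\Big\|_2^2+\lambda\sum_j\|\theta_j\|_\infty . \tag{2}$$
This is the spline Lasso of Li, Liu and Powell with an intercept, which amounts to centering the response and the columns. The estimate $\hat f_j$ is $\sum_k\hat\theta_{jk}\phi_{jk}$ minus its integral.

All solutions have the same residual vector $R$. The optimality conditions are
$$\mathbf 1^TR=0,\qquad z_j:=\frac{X_j^TR}{n\lambda}\in\partial\|\hat\theta_j\|_\infty . \tag{3}$$
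Thus $\sum_kz_{jk}=0$ and $\|z_j\|_1\le1$. If $\hat\theta_j\neq0$, then $\|z_j\|_1=1$, and $z_{jk}\ne0$ implies $\hat\theta_{jk}=\operatorname{sign}(z_{jk})\|\hat\theta_j\|_\infty$. In particular, $\|z_j\|_1<1$ forces $\hat\theta_j=0$ in every solution.

For a batch whose design is chosen before its responses are seen, the *noise level* $\lambda_0$ is the conditional median, given the design, of
$$\max_j\frac1n\|X_j^T(\varepsilon-\bar\varepsilon\mathbf 1)\|_1 .$$
It is the threshold at which (2) returns the empty model on pure noise half of the time. If $X_{jk}$ is column $k$ of $X_j$, then
$$\lambda_0\le\max_j\frac1n\sum_k\|X_{jk}\|_2+\sqrt{\frac{2\log(2p)}n}. \tag{4}$$
With $d$ splines per feature, the first term is at most $\sqrt{d/n}$. In our normalization, the penalty of Li, Liu and Powell has order $\sqrt{d\log p/n}$. For $p\ge2$ it therefore exceeds $2\lambda_0$ once its constant is large enough.

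## 4 Sampling Policies for the Sparse Additive Model

Both policies use linear B-splines on the grid $T=\{0,1/K,\dots,1\}$, so $d=K+1$. They measure only in the finite set $T^p$. Write $f_{jk}=f_j(k/K)$, and let $n_{jk}$ count the measurements with $x_{ij}=k/K$. Let $r_{jk}$ be their mean residual, or zero if there are none. Then
$$\lambda z_{jk}=\frac{n_{jk}}n\,r_{jk}. \tag{5}$$

Equation (5) explains the extra factor $d$. Take one feature, equal counts, and a linear $f_1$ so steep that only its two end values are clipped. Each is then moved by $d\lambda/2$. The squared bias has order $d\lambda^2$, which is $d^2/n$ at the noise level.

### 4.1 Subgradient Sampling

> **Algorithm 1** (budget $2n$)
>
> **Input:** $n$, $d$, and $\lambda=6\sqrt{(d+\log(pn))/n}$.
>
> 1. Measure $n$ independent uniform points of $T^p$ and solve (2). Denote the subgradients by $\tilde z_j$ and the mean residuals by $\tilde r_j$.
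> 2. Let $k_j^+$ and $k_j^-$ maximize and minimize $\tilde r_{jk}$. Set
> $$\pi_{jk}=\frac{|\tilde z_{jk}|}4+\frac{1\{k=k_j^+\}+1\{k=k_j^-\}}8+\frac{3-\|\tilde z_j\|_1}{4d}.$$
> 3. Measure $n$ further points, drawing all coordinates independently with $x_{ij}\sim\pi_j$.
> 4. Solve (2) on this second batch.
>
> **Output:** $\hat f_1,\dots,\hat f_p$.

The first batch is used only to choose the second. The algorithm does not need to know $s$. Its second design gives some knots mass $1/8$ and others mass of order $1/d$. It therefore falls outside the sparse Riesz condition assumed by Li, Liu and Powell.

### 4.2 A Multiscale Non-Adaptive Design

For $1<q\le2$, put
$$m=\lceil n^{1/(2q+3)}\rceil,\qquad J=\Big\lceil\frac{\log_2m}{2q}\Big\rceil,\qquad K=2^Jm,\qquad \rho=\frac{q+1}2 .$$
Let $U_\nu$ be the uniform distribution on the grid $T_\nu\subseteq T$ of spacing $1/(2^\nu m)$. Draw all coordinates independently from
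$$\pi\ \propto\ \sum_{\nu=0}^J2^{-\rho\nu}U_\nu . \tag{6}$$
The coarse grid carries a constant fraction of the mass and keeps the clipping shallow. The finer grids resolve the function while raising the noise level by only a constant factor.

## 5 Theoretical Results

### 5.1 Error Bounds under Adaptive Sampling

We first describe the solution of (2) for a general design with independent coordinates.

**Assumption 1.** The $x_{ij}$ are independent of each other and of the noise, and $x_{ij}$ has law $\pi_j$ on $T$. For all $j,k$, we have $\pi_{jk}\ge\pi_*$ and $\sum_k\sqrt{\pi_{jk}}\le\sqrt D$. The penalty is
$$\lambda=6\sqrt{(D+\log(pn))/n}. \tag{7}$$
Finally,
$$d\ge\log n,\qquad \frac{n\pi_*^2}{\log n}\to\infty,\qquad \frac{s\lambda\log n}{\sqrt{\pi_*}}\to0 .$$

**Lemma 1.** *Under Assumption 1, with probability tending to one, every solution of (2) with linear B-splines on $T$ has $\hat\theta_j=0$ for $j\notin S$. Moreover, for each $j\in S$ we have $\pi_{jk}/2\le n_{jk}/n\le2\pi_{jk}$, and there are a number $c_j$, a closed interval $I_j$ and a vector $\xi_j$ with the following properties.*

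*(1) The point of $I_j$ nearest to $f_{jk}+\xi_{jk}$ is $\hat\theta_{jk}-c_j$, and*
$$f_{jk}+\xi_{jk}=\hat\theta_{jk}-c_j+r_{jk}. \tag{8}$$
*If $\hat\theta_j=0$, then $I_j$ is a single point.*

*(2) The vector $\xi_j$ satisfies*
$$\sum_k\pi_{jk}|\xi_{jk}|\le\lambda,\qquad |\xi_j|_d\le\frac6{\sqrt{n\pi_*}},\qquad \|\xi_j\|_\infty\le4\sqrt{\frac{\log n}{n\pi_*}} .$$

*(3) With $v_{jk}=\operatorname{dist}(f_{jk},I_j)$,*
$$\sum_k\pi_{jk}v_{jk}\le3\lambda,\qquad |\hat\theta_{jk}-c_j-f_{jk}|\le v_{jk}+|\xi_{jk}| .$$

*The convergence is uniform over the admissible $\pi_j$.*

Part (3) controls the clipping only in a weighted $\ell_1$ norm. Subgradient sampling converts this into control in $\ell_2$ and $\ell_\infty$.

**Theorem 1.** *Let $0<q\le2$. Suppose $d\ge\log n$ and*
$$s^2d\,(d+\log p)\log^2n=o(n). \tag{9}$$
*Then $\lambda\ge3\lambda_0$ in both batches of Algorithm 1, and the following hold with probability tending to one:*

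*(1) no feature outside $S$ is selected;*

*(2) $\mathcal E_2\le C\big(d^{-2q}+(d+\log p)/n\big)$;*

*(3) $\mathcal E_\infty\le C\big(d^{-2q}+(d\log n+\log p)/n\big)$.*

For $q>1/2$, take $d\asymp n^{1/(2q+1)}$ in part (2) and $d\asymp(n/\log n)^{1/(2q+1)}$ in part (3). Subject to (9), these choices give, respectively,
$$\mathcal E_2\le C\Big(n^{-\frac{2q}{2q+1}}+\frac{\log p}n\Big),\qquad \mathcal E_\infty\le C\Big(\Big(\frac{\log n}n\Big)^{\frac{2q}{2q+1}}+\frac{\log p}n\Big). \tag{10}$$

**Remark 1.** By part (1), the squared $L_2$ error summed over all features, selected or not, is at most $s\mathcal E_2$. Choosing the estimated best member of any finite set of alternatives has opportunity cost at most $2s\sqrt{\mathcal E_\infty}$. No lower bound on the size of the nonzero components is needed.

### 5.2 The Exact Rate under Non-Adaptive Sampling

**Theorem 2.** *Let $0<q\le2$ and $\gamma>0$. Fix any $p\ge1$, any spline order $l$, any deterministic knots and any non-adaptive policy. There is a model in $\mathcal F_1$ for which the following holds with probability at least $1/8$. For every positive $\lambda\ge(1+\gamma)\lambda_0$, every solution of (2) satisfies*
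$$\mathcal E_2\ge c\,n^{-\frac{2q+1}{2q+3}},\qquad \mathcal E_\infty\ge c\,n^{-\frac{2q}{2q+3}} .$$
*The constant $c$ depends only on $q,L,l,\gamma$.*

The coordinates of the design may be arbitrarily dependent. Since the bound holds for all such $\lambda$ at once, it covers data-driven tuning within that range.

**Theorem 3.** *Let $1<q\le2$, $\log p=O(n^{1/(2q+3)})$ and $s\log n=o(n^{q/(2q+3)})$. Use design (6) and penalty (7) with $D=(\sum_k\sqrt{\pi_k})^2$. With probability tending to one:*

*(1) $\lambda\ge3\lambda_0$, and no feature outside $S$ is selected;*

*(2) $\mathcal E_2\le Cn^{-(2q+1)/(2q+3)}$ and $\mathcal E_\infty\le Cn^{-2q/(2q+3)}$.*

For $q=2$, Theorems 2 and 3 give the exact exponents $5/7$ and $4/7$. The next example shows that Theorem 2 does not extend to arbitrarily small penalties.

**Proposition 1.** *Let $s=1$, $p=2^B-1$, $K\ge B$ and $BK+1\le n$. There is a deterministic design for which, with probability tending to one, every limit point as $\lambda\downarrow0$ of solutions of (2) with linear B-splines on $T$ satisfies*
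$$\mathcal E_\infty\le C\big(K^{-2q}+B^5K\log n/n\big).$$
*Every such limit selects at least $B$ features.*

For $p$ polynomial in $n$ and $K\asymp n^{1/(2q+1)}$, this is minimax up to logarithms. The fit interpolates the averaged responses, and it gives up the bound $O(s)$ on the number of selected features.

### 5.3 Lower Bounds for All Estimators

**Theorem 4.** *Let $0<q\le2$ and $\log p\le n$, and let $n$ be large. For any policy with $n$ measurements and any estimator, each of the following holds with probability at least $1/8$ for some model in $\mathcal F_1$:*

*(1) $\mathcal E_2\ge c\big(n^{-2q/(2q+1)}+(\log p)/n\big)$;*

*(2) $\mathcal E_\infty\ge c\big((\log n/n)^{2q/(2q+1)}+(\log p)/n\big)$;*

*(3) $\mathcal E_\infty\ge c\big((\log p)/n\big)^{2q/(2q+1)}$, provided the policy is non-adaptive.*

The proof uses the standard methods of Fano and Assouad. Parts (1) and (2) show that neither further rounds of adaptivity nor another estimator can improve (10).

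Part (3) gives a separation that holds for every estimator. Take $q=2$, bounded $s$ and $\log p=n^{1/2}$. The worst-case sup-norm error under any non-adaptive design is at least of order $n^{-1/5}$, while Algorithm 1 achieves $n^{-1/4}$. A polynomial gap occurs whenever $\log p=n^\kappa$ with $0<\kappa<4/5$.

## 6 Conclusion

When the experimenter can choose measurements freely, the $\ell_{1,\infty}$ penalty need not cost anything in rate. For smoothness two, under the growth conditions above and with a penalty a constant factor above the noise level, the best non-adaptive design gives exponent $5/7$. One adaptive round gives the minimax exponent $4/5$. Whether the knowledge gradient rule itself concentrates its measurements enough to obtain a similar gain remains open.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $p,\ s,\ S$ | Number of features, sparsity bound, relevant features |
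| $T,\ K,\ d$ | Grid, number of its intervals, number of its points |
| $\pi_j,\ n_{jk}$ | Sampling law of feature $j$, count at knot $k$ |
| $R,\ r_{jk},\ z_j$ | Residual vector, mean residual at a knot, subgradient |
| $\lambda,\ \lambda_0$ | Penalty, noise level |
| $I_j,\ v_{jk},\ \xi_{jk}$ | Clipping interval, clipping error, effective noise |

## Appendix B. Proofs

### B.1 Preliminaries

We use three standard inequalities (Boucheron, Lugosi and Massart, 2013).

* **Chernoff.** A binomial variable with mean $M$ deviates from it by more than $\delta M$ with probability at most $2e^{-\delta^2M/3}$, for $0<\delta\le1$.
* **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
* **Bounded differences.** A function of independent variables that changes by at most $b_i$ with variable $i$ exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_ib_i^2)$.

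*Proof of (4).* The map $\varepsilon\mapsto\|X_j^T(\varepsilon-\bar\varepsilon\mathbf 1)\|_1$ is $\sqrt n$-Lipschitz, and its mean is at most $\sum_k\|X_{jk}\|_2$. Apply Gaussian concentration and a union bound.

*From knots to functions.* On an interval of length $w$, a function in $\mathcal H(q,L)$ is within $Lw^q$ of its chord. This is immediate for $q\le1$ and follows from Rolle's theorem for $q>1$. For linear B-splines, Jensen's inequality gives $\|\sum_ku_k\phi_{jk}\|_2^2\le2|u|_d^2$. Centering does not increase the $L_2$ norm and at most doubles the sup norm. Hence Lemma 1(3) implies
$$\begin{aligned}\|\hat f_j-f_j\|_2&\le\sqrt2\,(|v_j|_d+|\xi_j|_d)+LK^{-q},\\ \|\hat f_j-f_j\|_\infty&\le2\big(\|v_j\|_\infty+\|\xi_j\|_\infty+LK^{-q}\big).\end{aligned} \tag{11}$$

*Bumps.* Fix a smooth nonzero $\psi$ supported in $(0,1)$ and orthogonal to the polynomials of degree less than $l$. The $l$th derivative of a smooth compactly supported function will do. Outside B.4, take $l=1$. Scale $\psi$ so that $\psi,\psi',\psi''$ are bounded by $L/2$. For an interval $V$ of length $w$, put
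$$b_V(x)=w^q\psi\big((x-\inf V)/w\big).$$
Any sum of such bumps on disjoint intervals of equal length has integral zero and lies in $\mathcal H(q,L)$. This follows from the derivative bounds by treating $|x-x'|\le w$ and $|x-x'|>w$ separately. Also $\|b_V\|_2^2\asymp w^{2q+1}$ and $\|b_V\|_\infty\asymp w^q$.

### B.2 Proof of Lemma 1

Since $\sqrt D\ge d\sqrt{\pi_*}$, we have $\lambda/\sqrt{\pi_*}\ge d/\sqrt n$. Assumption 1 therefore gives $sd\log n=o(\sqrt n)$.

*Step 1: a good event.* For distinct $j,j'\in S$, let $n_{jk,j'k'}$ count the measurements with feature $j$ at knot $k$ and feature $j'$ at knot $k'$. Given the values of feature $j$, this count is binomial with parameters $n_{jk}$ and $\pi_{j'k'}$. Since $n\pi_*^2/\log n\to\infty$, Chernoff's inequality and a union bound give, with probability tending to one,
$$\frac{\pi_{jk}}2\le\frac{n_{jk}}n\le2\pi_{jk},\qquad \Big|\frac{n_{jk,j'k'}}{n_{jk}}-\pi_{j'k'}\Big|\le3\sqrt{\frac{\pi_{j'k'}\log n}{n_{jk}}} \tag{12}$$
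for all $j\in S$, all $j'\in S\setminus\{j\}$ and all $k,k'$.

Let $\bar\varepsilon_{jk}$ be the mean noise at knot $k$ of feature $j$, and put $g_{jk}=\sqrt{n_{jk}}\,\bar\varepsilon_{jk}$. Given the design, each vector $g_j$ is standard Gaussian. With probability tending to one, $\|\varepsilon\|_2\le1.5\sqrt n$ and, for all $j\in S$,
$$\sum_k\sqrt{\pi_{jk}}|g_{jk}|\le\sqrt D+2\sqrt{\log n},\qquad |g_j|_d\le3,\qquad \|g_j\|_\infty\le2\sqrt{\log n}. \tag{13}$$
The middle bound uses $d\ge\log n$. We work on these events, which involve only the noise and the features in $S$.

*Step 2: the restricted problem.* Take any solution of (2) restricted to the features in $S$. Put $e_{jk}=f_{jk}-\hat\theta_{jk}$ and define
$$c_j=\mu-\hat a+\sum_{j'\in S\setminus\{j\}}\sum_{k'}\pi_{j'k'}e_{j'k'},$$
$$\chi_{jk}=\sum_{j'\in S\setminus\{j\}}\sum_{k'}\Big(\frac{n_{jk,j'k'}}{n_{jk}}-\pi_{j'k'}\Big)e_{j'k'},\qquad \xi_{jk}=\bar\varepsilon_{jk}+\chi_{jk}.$$
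Averaging the residuals at a knot gives $r_{jk}=c_j+e_{jk}+\xi_{jk}$, which is (8).

Let $I_j=[-\|\hat\theta_j\|_\infty-c_j,\ \|\hat\theta_j\|_\infty-c_j]$. By (3) and (5), $r_{jk}$ can be positive only if $\hat\theta_{jk}-c_j$ is the upper endpoint of $I_j$, and negative only if it is the lower endpoint. This proves part (1). Moreover, (5) and (12) give
$$\sum_k\pi_{jk}|r_{jk}|\le2\lambda. \tag{14}$$

*Step 3: interference between features.* The inner weights in $\chi_{jk}$ sum to zero over $k'$. We may therefore replace $e_{j'k'}$ by $e_{j'k'}+c_{j'}=r_{j'k'}-\xi_{j'k'}$. Let $\Xi=\max_{j\in S,k}\sqrt{n\pi_{jk}}\,|\chi_{jk}|$. From (12)–(14),
$$\Xi\le3\sqrt{2\log n}\sum_{j'\in S}\sum_{k'}\sqrt{\pi_{j'k'}}\big(|r_{j'k'}|+|\xi_{j'k'}|\big)\le3s\sqrt{2\log n}\left(\frac{2\lambda}{\sqrt{\pi_*}}+\frac{d\,(2\sqrt{2\log n}+\Xi)}{\sqrt n}\right).$$
The right side is $o(1)(1+\Xi)$, so $\Xi\le1$ for large $n$. Consequently
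$$|\xi_{jk}|\le\frac{\sqrt2|g_{jk}|+1}{\sqrt{n\pi_{jk}}},$$
and (13) gives part (2).

By part (1), $v_{jk}\le|r_{jk}|+|\xi_{jk}|$. Together with (14), this gives the first bound in part (3). The second holds because projection onto $I_j$ is 1-Lipschitz.

*Step 4: irrelevant features.* Let $R$ be the residual of the restricted problem. By (3), (14) and part (2),
$$\|R\|_2^2=R^T\varepsilon+n\lambda\sum_{j\in S}z_j^T(r_j-\xi_j)\le\|R\|_2\|\varepsilon\|_2+\frac{3ns\lambda^2}{\pi_*}.$$
The last term is $o(n)$, so $\|R\|_2\le2\sqrt n$ for large $n$.

The features outside $S$ are independent of the noise and the features in $S$. Condition on the latter two, and fix $j\notin S$. Since $\mathbf 1^TR=0$, coordinate $k$ of $X_j^TR$ has mean zero and variance at most $\pi_{jk}\|R\|_2^2$. Hence $E\|X_j^TR\|_1\le\sqrt D\|R\|_2$.

Changing $x_{ij}$ changes $\|X_j^TR\|_1$ by at most $2|R_i|$. By bounded differences, with conditional probability at least $1-1/n$,
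$$\max_{j\notin S}\|X_j^TR\|_1\le2\sqrt n\big(\sqrt D+\sqrt{2\log(pn)}\big)<n\lambda .$$
The restricted solution, extended by zeros, thus satisfies (3) with $\|z_j\|_1<1$ outside $S$. Every solution of the full problem therefore vanishes outside $S$, and Steps 2 and 3 apply to it. ∎

### B.3 Proof of Theorem 1

The inequality $\lambda\ge3\lambda_0$ follows from (4). Apply Lemma 1 to the first batch with $D=d$ and $\pi_*=1/d$. Conditionally on that batch, apply it to the second with $D=d$ and $\pi_*=1/(2d)$. Condition (9) ensures Assumption 1 in both cases, and part (1) follows.

Fix $j\in S$ and drop it from the notation. Tildes denote first-batch quantities. Lemma 1(2) gives $|\tilde\xi|_d\le\lambda$. Applying $\sum_k\pi_kv_k\le3\lambda$ to each of the three terms of $\pi_k$ gives
$$\sum_k|\tilde z_k|v_k\le12\lambda,\qquad v_{k^\pm}\le24\lambda,\qquad \langle\mathbf 1,v\rangle_d\le6\lambda. \tag{15}$$
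By (5), $|\tilde z_k|\ge|\tilde r_k|/(2d\lambda)$. Therefore
$$\langle|\tilde r|,v\rangle_d\le24\lambda^2. \tag{16}$$

Let $\tilde\beta$ and $\beta$ be the upper endpoints of $\tilde I$ and $I$, and put $\delta=\tilde\beta-\beta$. We claim that $\delta\le25\lambda$. If $\tilde r_k>0$, or if the first fit sets this feature to zero, Lemma 1(1) gives $f_k+\tilde\xi_k=\tilde\beta+\tilde r_k$. In either case
$$\delta\le v_k+\tilde\xi_k-\tilde r_k. \tag{17}$$

Suppose the first fit sets the feature to zero. Average (17) with weights $\tilde n_k/n\le2/d$. Since $\sum_k\tilde n_k\tilde r_k=0$, we obtain $\delta\le2(6\lambda+\lambda)$.

Otherwise, the weights $2(\tilde z_k)_+$ sum to one. Average (17) with these weights and use $r(\xi-r)\le\xi^2/4$:
$$\delta\le24\lambda+\frac2\lambda\sum_{k:\tilde r_k>0}\frac{\tilde n_k}n\tilde r_k(\tilde\xi_k-\tilde r_k)\le24\lambda+\frac{|\tilde\xi|_d^2}\lambda\le25\lambda .$$
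This proves the claim.

Now put $u_k=(f_k-\beta)_+\le v_k$. Lemma 1(1) for the first batch gives
$$f_k-\beta\le|\tilde r_k|+|\tilde\xi_k|+25\lambda .$$
Multiply by $u_k$ and average over $k$. By (15) and (16),
$$|u|_d^2\le24\lambda^2+\lambda|u|_d+150\lambda^2,$$
so $|u|_d\le14\lambda$. The lower endpoint is handled symmetrically, and thus $|v|_d\le28\lambda$. Part (2) follows from (11) and Lemma 1(2), since $\lambda^2\le72(d+\log p)/n$.

For part (3), note that $k^+$ maximizes $f_k+\tilde\xi_k$. If the first fit sets the feature to zero, this follows from (8). Otherwise $\tilde r_{k^+}>0$, and
$$f_k+\tilde\xi_k\le\tilde\beta+\tilde r_k\le\tilde\beta+\tilde r_{k^+}=f_{k^+}+\tilde\xi_{k^+}.$$
Hence $f_k-\beta\le v_{k^+}+2\|\tilde\xi\|_\infty$. The same argument at $k^-$, together with (15), yields $\|v\|_\infty\le24\lambda+2\|\tilde\xi\|_\infty$. Apply (11) and Lemma 1(2) once more. ∎

### B.4 Proof of Theorem 2

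Let $m$ be the smallest multiple of four exceeding $Mn^{1/(2q+3)}$, where $M\ge1$ is chosen below. Partition the range of feature 1 into $m$ equal windows, and split each window into thirds.

*Case 1: some open third contains fewer than $l$ knots.* It then contains a knot-free interval $V$ of length $1/(3lm)$. Take $f_1=b_V$. On $V$, every spline is a polynomial of degree less than $l$, and so is orthogonal to $b_V$. Thus
$$\mathcal E_2\ge\|b_V\|_2^2\ge cm^{-2q-1},\qquad \mathcal E_\infty\ge\|b_V\|_2^2/|V|\ge cm^{-2q}.$$

*Case 2: every open third contains at least $l$ knots.* The support of a B-spline has at most $l-1$ knots in its interior. So any B-spline that is nonzero somewhere in the middle third of a window $W$ is supported in $W$. Let $g_W$ be the sum of these B-splines. It equals one on the middle third and vanishes outside $W$. Different windows use disjoint sets of B-splines.

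Condition on the design. At least $m/2$ windows contain at most $2n/m$ of the values $x_{i1}$. Choose $m/2$ such windows and order them by the number of values in their middle thirds. Call the first $m/4$ *thin*, and let $N\le2n/m$ be the largest middle count among the thin windows.

For each of the other $m/4$ chosen windows, consider the centered Gaussian variable
$$G_W=\sum_ig_W(x_{i1})(\varepsilon_i-\bar\varepsilon).$$
By Cauchy–Schwarz, its variance satisfies
$$\sum_ig_W(x_{i1})^2-\frac1n\Big(\sum_ig_W(x_{i1})\Big)^2\ge\Big(1-\frac2m\Big)\sum_ig_W(x_{i1})^2\ge\frac N2 .$$
Hence $P(|G_W|<\sqrt N/5)<1/4$. By Markov's inequality, with probability greater than $1/2$, at least $m/8$ of these variables have $|G_W|\ge\sqrt N/5$. Since $\|X_1^T(\varepsilon-\bar\varepsilon\mathbf 1)\|_1\ge\sum_W|G_W|$, we conclude that
$$n\lambda_0\ge m\sqrt N/40. \tag{18}$$

Suppose $f_1$ is the bump on the middle third of a thin window, and let $b\in\mathbb R^n$ be its vector of sampled values. For every feature $j$,
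$$\|X_j^T(b-\bar b\mathbf 1)\|_1\le2\|b\|_1\le Lm^{-q}N\le40L\sqrt{2n}\,m^{-q-3/2}\cdot n\lambda_0 .$$
The last step uses $\sqrt N\le\sqrt{2n/m}$ and (18). Choose $M$ so that $40L\sqrt2\,M^{-q-3/2}\le\gamma/2$. Then, with conditional probability at least $1/2$,
$$\max_j\frac1n\|X_j^T(y-\bar y\mathbf 1)\|_1\le(1+\gamma/2)\lambda_0<\lambda$$
for every admissible $\lambda$. By (3), every solution then has $\hat\theta=0$. Its errors are at least $cm^{-2q-1}$ and $cm^{-2q}$.

For every realized design, a quarter of the windows are thin. Because the policy is non-adaptive, the law of the design does not depend on the model. Some fixed window is therefore thin with probability at least $1/4$. Placing the bump there completes the proof. ∎

### B.5 Proof of Theorem 3

We have $n\asymp m^{2q+3}$, $1<\rho<q$ and $\rho+1\le2q$. The total mass of the sum in (6) lies in $[1,2]$. Hence
$$\pi(t)\ge\frac{2^{-(\rho+1)\nu}}{4m}\quad(t\in T_\nu),\qquad \sqrt D\le\sum_{\nu=0}^J2^{-\rho\nu/2}\sqrt{2^{\nu+1}m}\le C\sqrt m. \tag{19}$$
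Thus we may take $\pi_*=cm^{-2}$, and $\lambda\le Cm^{-q-1}$. Assumption 1 follows from the hypotheses, so no irrelevant feature is selected.

Since $n\pi_*/\log(pd)\to\infty$, Chernoff's inequality gives $n_{jk}\le2n\pi_k$ for all $j\le p$ and all $k$, with probability tending to one. Then (4) gives $\lambda_0\le\lambda/3$. This proves part (1).

Fix $j\in S$ and drop the index. Lemma 1(2) and the choice of $J$ give
$$|\xi|_d^2\le Cm^{-2q-1},\qquad \|\xi\|_\infty^2\le Cm^{-2q},\qquad K^{-2q}\le m^{-2q-1}.$$
By (11), it remains to bound $v(t)=\operatorname{dist}(f(t),I)$ on $T$.

Put $h_\nu=L(2^\nu m)^{-q}$. Distance to $I$ is convex and 1-Lipschitz. So if $t$ lies between consecutive points $t',t''$ of $T_\nu$, the chord bound gives
$$v(t)\le\max\{v(t'),v(t'')\}+h_\nu. \tag{20}$$
Taking $\nu=0$ and using (19) and Lemma 1(3), we get $\|v\|_\infty\le12m\lambda+h_0\le Ch_0$. This proves the sup-norm bound.

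By the same two inequalities, the number of points of $T_\nu$ with $v>h_\nu$ is at most
$$12m\lambda\,2^{(\rho+1)\nu}/h_\nu\le C2^{(q+\rho+1)\nu}.$$
By (20), every knot with $v>2h_\nu$ is within $1/(2^\nu m)$ of such a point. The fraction of knots with $v>2h_\nu$ is therefore at most $C2^{(q+\rho)\nu}/m$.

Assign each knot with $v>2h_J$ to the smallest $\nu$ for which $v>2h_\nu$. At that level $v\le Ch_\nu$. Summing over levels,
$$|v|_d^2\le4h_J^2+\frac Cm\sum_{\nu=0}^Jh_\nu^2\,2^{(q+\rho)\nu}\le Cm^{-2q-1}\Big(1+\sum_{\nu\ge0}2^{-(q-\rho)\nu}\Big)\le Cm^{-2q-1}.\qquad ∎$$

### B.6 Proof of Proposition 1

Index the features by the nonempty subsets of $\{1,\dots,B\}$. For $1\le b\le B$ and $1\le k\le K$, let $x^{b,k}$ have coordinate $j$ equal to $k/K$ if $b\in j$, and zero otherwise. Divide the measurements as evenly as possible among these points and the origin. Let $\eta$ be the largest absolute mean noise at a design point. With probability tending to one, $\eta^2\le CBK\log n/n$.

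The intercept and the singleton features can interpolate any mean responses. Hence a limit point $\theta$ is an interpolant of minimum penalty. Since the intercept is free, it minimizes $\sum_j\operatorname{osc}(\theta_j)$ among interpolants, where $\operatorname{osc}$ is maximum minus minimum.

Put $h_j=\theta_j-f_j$ on the grid. Interpolation means that
$$\zeta_b:=\sum_{j\ni b}h_j\quad\text{satisfies}\quad\operatorname{osc}(\zeta_b)\le2\eta .$$
Choose $j^*$ with $S\subseteq\{j^*\}$, and put $H=\sum_{j\ne j^*}\operatorname{osc}(h_j)$. Starting from the truth, add $\zeta_b$ to feature $\{b\}$ for each $b$ and adjust the intercept. This gives another interpolant, so by minimality
$$H\le\operatorname{osc}(h_{j^*})+2B\eta .$$

Let $w_b=1/|j^*|$ for $b\in j^*$ and $w_b=-1/B$ otherwise, so that $\|w\|_1\le2$. In $\sum_bw_b\zeta_b$, the coefficient of $h_{j^*}$ is one. Every other coefficient has modulus at most $1-1/B$. Therefore
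$$\operatorname{osc}(h_{j^*})\le(1-1/B)H+4\eta .$$
The two inequalities give $\max_j\operatorname{osc}(h_j)\le10B^2\eta$. The chord bound now yields the stated error.

Finally, subtract the mean response at the origin from those at the points $x^{b,k}$. The resulting $B\times K$ matrix has rank $B$ almost surely. Each selected feature contributes a matrix of rank at most one, so at least $B$ features are selected. ∎

### B.7 Proof of Theorem 4

Take $\mu=0$. Under any policy, the laws of the data for two models $f,g$ satisfy
$$\mathrm{KL}(P_f\|P_g)=\tfrac12E_f\sum_i(f-g)^2(x_i).$$
Fano's inequality states that for laws $P_1,\dots,P_M$ and any reference law $Q$, the average success probability of a test is at most
$$\frac{M^{-1}\sum_u\mathrm{KL}(P_u\|Q)+\log2}{\log M}. \tag{21}$$
This is at most $1/2$ if $M\ge16$ and the average divergence is at most $\frac14\log M$. An estimator yields a test by choosing the nearest hypothesis. Its distance from the truth is then at least half the distance between the chosen and true hypotheses.

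*The term $(\log p)/n$.* For $p<16$ this term is absorbed by the others. Otherwise use the $p$ models $a\psi(x_j)$ with $a^2=c(\log p)/n\le1$, and take the zero model as reference. Each divergence is at most $na^2L^2/8\le\frac14\log p$ for small $c$. The models are separated by at least $a\|\psi\|_2$ in both norms, so (21) applies.

*The nonparametric terms.* Let $b_1,\dots,b_m$ be the bumps on $m$ equal subintervals. For $\omega\in\{0,1\}^m$ put $f_\omega=\sum_u\omega_ub_u(x_1)$, and let $\omega^u$ be $\omega$ with bit $u$ flipped. A measurement meets at most one bump, so
$$\frac1m\sum_u\mathrm{KL}(P_\omega\|P_{\omega^u})\le\Delta:=\frac{nL^2}{8m^{2q+1}}\qquad\text{for every }\omega .$$

For part (1), choose $m=\lceil Cn^{1/(2q+1)}\rceil$ so that $\Delta\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $1/2$. Under a uniform $\omega$, every test therefore gets at least $m/4$ bits wrong on average. It gets at least $m/8$ wrong with probability at least $1/8$, and then $\mathcal E_2\ge cm^{-2q}$.

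For part (2), choose $m=\lceil C(n/\log n)^{1/(2q+1)}\rceil$ so that $\Delta\le\frac14\log m$. Apply (21) to the $m$ neighbors of each $\omega$, with reference $P_\omega$, and average over $\omega$. Every ordered pair of neighbors appears once, so the averaged divergence is at most $\Delta$. The average probability of exact recovery is thus at most $1/2$. A failure implies $\mathcal E_\infty\ge cm^{-2q}$.

*Part (3).* Use the $pm$ models $b_u(x_j)$, with the zero model as reference. For a non-adaptive policy, the design has the same law under all of them, so their average divergence is at most $\Delta$. Choose $m=\lceil C(n/\log(2p))^{1/(2q+1)}\rceil\ge16$ so that $\Delta\le\frac14\log(pm)$. By (21), for one of these models $\mathcal E_\infty\ge cm^{-2q}$ with probability at least $1/2$. ∎
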